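\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,microtype}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Dbar}{\bar\Delta}
\newcommand{\Dlow}{\underline{\Delta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dirac}{\boldsymbol{\delta}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Comparing tail forecasts with known shape and unknown volatility:\\
what near misses are worth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

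\begin{abstract}
With no assumption on the outcomes, ranking two interval forecasts at
miscoverage level $\alpha$ and relative effect size $\eps$ takes about
$1/(\alpha\eps^2)$ rounds, because only exceedances are informative. We
determine what the other rounds are worth when the outcomes are
conditionally normal, or have another known generalized error shape. The
intervals are symmetric about the known centre. The volatility follows no
model, and is restricted only in that both forecasts have conditional
miscoverage $O(\alpha)$. As $\alpha$ and $\eps$ tend to zero, at any relative
rate, the minimax number of rounds $T^*$ satisfies
\[
 \log T^*\sim\min_{0<v\le\pi/4}\frac{\pi}{2v}
 \Bigl(\log\frac1\eps+\sin^2v\,\log\frac1\alpha\Bigr).
\]
When $\eps$ decreases more slowly than every power of $\alpha$, this is
asymptotically $\pi\{\log(1/\alpha)\log(1/\eps)\}^{1/2}$, and the forecasts
can be ranked long before the first exceedance. A transition occurs at
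$\alpha^{-\pi/2}$ rounds. With $\alpha^{-\gamma}$ rounds, $\gamma>\pi/2$,
knowing the shape is worth only a constant factor, and the exceedance count
estimates the average miscoverage with asymptotic minimax efficiency
$(2/\pi)\arccos\{\pi/(2\gamma)\}$. If the error must be controlled without
the bound on miscoverage, the whole gain in the exponent remains for showing
that the narrower forecast is worse, and none remains for showing that it is
better. Under the bound, the same exponent governs comparisons of expected
shortfall.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A value-at-risk (VaR) model or a 99\% prediction interval is judged on a
handful of days. \citet{coelho} quantified this for comparisons by the
interval score \citep{gneiting}. Suppose that the miscoverage level is
$\alpha$ and that the average score difference is $\eps$ times the distance
between the two forecasts. Detecting it then takes of order
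$1/(\alpha\eps^2)$ rounds in the worst case, that is, $1/\eps^2$ exceedances.

The lower bound behind this rule uses outcomes with two support points, for
which there is no such thing as a near miss. Forecasters usually believe that
they know more. Standard volatility models take the standardized outcome to
be normal or to have a generalized error distribution
\citep{bollerslev,nelson}, and likelihood-based backtests \citep{berkowitz}
seek power in the outcomes that stay inside the forecast. If the volatility
were known up to one constant, about $\log^2(1/\alpha)/\eps^2$ rounds would
determine the miss probability to relative error $\eps$. But the dynamics of
the volatility are what competing forecasters disagree about, so an evaluator
cannot assume them. Each round then has its own unknown scale and supplies
one observation about it. Are the exceedances still the sample size?

We answer this question for known generalized error shapes with a known
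centre. Except in Section~\ref{sec:uncapped}, the rates assume that both
conditional miscoverages are at most a known multiple of $\alpha$, the
condition under which \citet{coelho} states his rate. They are asymptotic as
$\alpha\to0$ and, for tests, $\eps\to0$. There are three main results.
\begin{enumerate}
\item \emph{The number of rounds} (Sections~\ref{sec:cs}
and~\ref{sec:minimax}). We find the logarithm of the minimax number of rounds
to first order, for every relation between $\alpha$ and $\eps$. A small fixed
effect needs only $\exp\{O(\sqrt{\log(1/\alpha)})\}$ rounds, in which an
exceedance is very unlikely to occur. For $\eps=\alpha^c$, near misses save a
power of $\alpha$ if $c<(\pi-2)/4$ and at most a constant factor if
$c>(\pi-2)/4$. The boundary corresponds to $\alpha^{-\pi/2}$ rounds. An
explicit confidence sequence, valid in finite samples, attains the exponent.
\item \emph{The exact value of near misses beyond the transition}
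(Section~\ref{sec:efficiency}). With $\alpha^{-\gamma}$ rounds, the exceedance
count has limiting minimax efficiency $(2/\pi)\arccos\{\pi/(2\gamma)\}$ for
the average miscoverage if $\gamma>\pi/2$, and zero otherwise.
\item \emph{An asymmetry} (Section~\ref{sec:uncapped}). Near misses can show
that the narrower forecaster is worse, with an error guarantee that needs no
bound on the miscoverage and holds for all scale mixtures of the shape.
Without that bound they do not improve the exponent for showing that it is
better.
\end{enumerate}
Section~\ref{sec:es} carries the first result over to expected shortfall
(ES). The Appendix contains the proofs.

\paragraph{Related work.}
The target of inference is that of \citet{choe} and \citet{coelho}, and the
martingale step of our confidence sequence is the empirical-Bernstein
argument of \citet{fan} and \citet{howard}. Tail probabilities beyond the
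sample cannot be learned without assumptions \citep{mossel}. Extreme value
methods extrapolate under restrictions that tie the rounds together, such as
proportional tails \citep{einmahl}. An unknown scale on every round turns our
problem into one about a linear functional of a mixing distribution. For a
fixed functional of the mixed law, \citet{tierney} showed that the empirical
average is asymptotically efficient in broad classes of mixture models;
Theorem~\ref{thm:efficiency} describes how this efficiency is approached for
a rare event. Estimation of a mixing density of scales is studied by
\citet{belomestny}. \citet{donoho} and \citet{polyanskiy} reduce minimax risks
of linear functionals, up to constants, to a modulus of continuity. The latter
use complex analysis to locate transitions in species problems, where
truncated oscillating estimators go back to \citet{good}; see also
\citet{orlitsky}. Our upper and lower bounds follow this general plan. On the
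analytic side, the closest work is that of \citet{brown}, who find the power
law for extrapolating a completely monotone function known up to a
deterministic $L^2$ error on a fixed interval. Here the error is sampling
error, whose relative size grows along the tail, and the target moves out
with the sample size. To our knowledge the exponent, its transition, the
efficiency constant and the one-sided construction are new.

\section{The structure of the comparison under a known shape}
\label{sec:setup}

The forecasts for round $t$ are measurable with respect to $\G_t$, where
$(\G_t)$ is a filtration, and the outcome $y_t$ is measurable with respect to
$\G_{t+1}$. The evaluator sees the forecasts and the outcomes. Fix $\beta>0$,
$C>1$ and an error level $\delta\in(0,1/2)$.

\begin{condition}[Known shape]
\label{cond:shape}
There is a $\G_t$-measurable $\sigma_t>0$ such that, given $\G_t$, the
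variable $y_t/\sigma_t$ has density proportional to $\exp(-|y|^\beta)$.
\end{condition}

The shape is normal for $\beta=2$ and Laplace for $\beta=1$. The volatility
$\sigma_t$ is unobserved and may depend on the past in any way. A known
conditional centre can be subtracted beforehand.

Forecasters $A$ and $B$ issue the intervals $[-a_t,a_t]$ and $[-b_t,b_t]$,
where $a_t,b_t>0$ and $|a_t-b_t|\le H$. Put
$p_t(s)=\Pr(|y_t|>s\mid\G_t)$. The interval score of $[-a,a]$ is
$2a+(2/\alpha)(|y|-a)_+$, so the score of $A$ minus that of $B$, and its
conditional mean, are
\begin{equation}
 d_t=2(a_t-b_t)+\frac2\alpha\int_{a_t}^{b_t}\ind(|y_t|>s)\,ds,\qquad
 \Delta_t=\frac2\alpha\int_{a_t}^{b_t}\{p_t(s)-\alpha\}\,ds .
 \label{eq:diff}
\end{equation}
The target is $\Dbar_t=t^{-1}\sum_{i\le t}\Delta_i$, and positive values
favour $B$. If $-a_t$ and $-b_t$ are read as quantile forecasts at level
$\alpha/2$, their pinball score difference has conditional mean
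$\alpha\Delta_t/4$. The results therefore apply to VaR as well.

\begin{condition}[Rare misses]
\label{cond:cap}
For all $t$, $p_t(a_t)\le C\alpha$ and $p_t(b_t)\le C\alpha$.
\end{condition}

Let $\nu=1/\beta$. We write $\E_\lambda$ for expectation when $X$ has the
gamma density
\[
 f_\lambda(x)=\lambda^\nu x^{\nu-1}e^{-\lambda x}/\Gamma(\nu),
\]
and $Q(x)=\int_x^\infty f_1$. Throughout,
\[
 p=C\alpha,\qquad Q(m)=p,\qquad L=\log(1/\alpha),\qquad \ell=\log(1/\eps).
\]
As $\alpha\to0$, $p\sim m^{\nu-1}e^{-m}/\Gamma(\nu)$ and $m\sim L$. Under
Condition~\ref{cond:shape}, for each $s>0$ the variable $X=m|y_t/s|^\beta$ has
conditional density $f_\lambda$ with $\lambda=(s/\sigma_t)^\beta/m$, and
\begin{equation}
 p_t(s)=Q(\lambda m),\qquad p_t(s)\le C\alpha\iff\lambda\ge1 .
 \label{eq:reduce}
\end{equation}
The task is thus to learn about an average of $Q(\lambda_tm)$ from one gamma
observation for each unknown rate $\lambda_t\ge1$.

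\section{A confidence sequence that uses every round}
\label{sec:cs}

The normalized indicator $\ind(X>m)/p$ has second moment $1/p$ at
$\lambda=1$. We replace it by a function with nearly the same mean at every
$\lambda\ge1$ and, for suitable parameters, a much smaller second moment. The
construction writes $\lambda=\cosh^2\psi$, discards the frequencies in $\psi$
above a cutoff $\kappa$, and inverts a Laplace transform.

\begin{lemma}[Surrogate for a tail payoff]
\label{lem:surrogate}
Let $D\ge0$ vanish on $(0,m]$, with $0<\E_1D<\infty$ and
$\E_1[D(X)e^{(X-m)/2}]\le M\,\E_1D$. Put $g(\lambda)=\E_\lambda D/\E_1D$.
Let $v\in(0,\pi/4)$ and $\kappa$ satisfy $m\cos2v\ge2\nu$ and
$\kappa v\ge1$, and set
\[
 \eta=M\kappa\Bigl(\frac{2\pi}{m\cos2v}\Bigr)^{1/2}e^{m\sin^2v-\kappa v},
 \qquad n=c_\nu\,\kappa^{\nu+2}e^{\pi\kappa/2},
\]
where $c_\nu$ is a sufficiently large constant depending only on $\nu$. The
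function $\varphi$ defined in \eqref{eq:phi} satisfies
\begin{enumerate}
\item $\E_\lambda\varphi\le g(\lambda)$ for every $\lambda>0$;
\item $\E_\lambda\varphi\ge g(\lambda)-6\eta$ for every $\lambda\ge1$;
\item $|\varphi|\le\eta n/2$, and $\E_\lambda\varphi^2\le\eta^2n$ for every
 $\lambda\ge1$.
\end{enumerate}
\end{lemma}

Take $D(x)=\ind(x>m)$, for which $M$ can be chosen independently of $m\ge1$.
With $h=2CH\eta$, define
\[
 \tilde D_t=2C\int_{a_t}^{b_t}\varphi\bigl(m|y_t/s|^\beta\bigr)\,ds,\qquad
 \tilde d_t=2(a_t-b_t)+\tilde D_t,
\]
\begin{equation}
 \Dlow_t=\frac1t\sum_{i\le t}\Bigl(\tilde d_i-\frac{\tilde D_i^2}{hn}\Bigr)
 -\frac{hn\log(1/\delta)}{t}-6h .
 \label{eq:cs}
\end{equation}

\begin{theorem}[Validity and accuracy]
\label{thm:cs}
Let $v$ and $\kappa$ be as in Lemma~\ref{lem:surrogate}.
\begin{enumerate}
\item Under Conditions~\ref{cond:shape} and~\ref{cond:cap},
 $\Pr(\exists t:\Dbar_t\le\Dlow_t)\le\delta$.
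\item If $a_t\le b_t$ for all $t$, the same bound holds without
 Condition~\ref{cond:cap}, and whenever each conditional law of $y_t$ is a
 scale mixture of the shape in Condition~\ref{cond:shape}.
\item Under Conditions~\ref{cond:shape} and~\ref{cond:cap}, with probability
 at least $1-\delta$,
 \[
  \Dlow_t\ge\Dbar_t-34\,CH\eta\qquad\text{for all }t\ge n\log(1/\delta).
 \]
\end{enumerate}
\end{theorem}

Exchanging $A$ and $B$ gives an upper bound. For $\beta=2$, item~2 covers
Student-$t$, Laplace and symmetric stable outcomes, with parameters that may
change from round to round.

\section{How many rounds are needed}
\label{sec:rates}

\subsection{The minimax number of rounds}
\label{sec:minimax}

Consider all joint laws of forecasts and outcomes that satisfy
Conditions~\ref{cond:shape} and~\ref{cond:cap}. Let $T^*=T^*(\alpha,\eps)$ be
the least $T$ for which some test based on $T$ rounds declares $B$ better
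\begin{itemize}
\item with probability at most $\delta$ whenever $\Dbar_T\le0$ almost surely,
 and
\item with probability at least $1-\delta$ whenever $\Dbar_T\ge\eps H$ almost
 surely.
\end{itemize}
By rescaling, $T^*$ does not depend on $H$. Define
\begin{equation}
 \Lambda=\Lambda(\alpha,\eps)=\min_{0<v\le\pi/4}\frac{\pi}{2v}
 \bigl(\ell+L\sin^2v\bigr),\qquad c_*=\frac{\pi-2}{4}.
 \label{eq:Lambda}
\end{equation}

\begin{theorem}[Minimax number of rounds]
\label{thm:main}
Fix $\beta$, $C$ and $\delta$, and let $\alpha\to0$ and $\eps\to0$ at any
relative rate. Then
\[
 \log T^*=\{1+o(1)\}\,\Lambda .
\]
If $\eps\le\alpha^c$ for a fixed $c>c_*$, then moreover
$T^*\asymp1/(\alpha\eps^2)$. The lower bounds already hold for constant nested
forecasts and independent outcomes with nonrandom volatilities.
\end{theorem}

The derivative of the function minimized in \eqref{eq:Lambda} has the sign of
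$L(v\sin2v-\sin^2v)-\ell$, and $v\sin2v-\sin^2v$ increases from $0$ to $c_*$
on $[0,\pi/4]$. Hence
\[
 \Lambda=
 \begin{cases}
 (\pi/2)L\sin2v,\quad\text{where }v\sin2v-\sin^2v=\ell/L,&\ell/L<c_*,\\[2pt]
 L+2\ell,&\ell/L\ge c_* .
 \end{cases}
\]
In the first case $\Lambda$ is strictly smaller than the distribution-free
value $L+2\ell$. The two meet at $\Lambda=\pi L/2$, that is, at
$\alpha^{-\pi/2}$ rounds; see Table~\ref{tab:exponents}. When $\ell/L\to0$,
\[
 \log T^*\sim\pi\sqrt{\log(1/\alpha)\log(1/\eps)} .
\]
Because the limit in Theorem~\ref{thm:main} is joint, it also gives
$\log T^*\asymp\sqrt L$ for every sufficiently small fixed $\eps$. Thus $T$
rounds can rank forecasts at levels as small as $\exp(-c\log^2T)$ for some
$c>0$, although such a sample contains no exceedance with probability tending
to one.

\begin{table}[t]
\centering\small
\caption{The exponent $\gamma$ in the number of rounds $\alpha^{-\gamma+o(1)}$
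needed at effect size $\eps=\alpha^c$. For $\gamma<1$ the expected number of
exceedances tends to zero.}
\label{tab:exponents}
\begin{tabular}{lcccccc}
\toprule
$c$ & 0.01 & 0.05 & 0.10 & 0.20 & $c_*\approx0.285$ & 0.50\\
\midrule
no assumption on the shape & 1.02 & 1.10 & 1.20 & 1.40 & $\pi/2$ & 2\\
known shape & 0.31 & 0.70 & 0.98 & 1.35 & $\pi/2$ & 2\\
\bottomrule
\end{tabular}
\end{table}

The reason for the formula is as follows. The likelihood ratio
$f_\lambda/f_1$, extended to complex $\lambda$, is square integrable under
$f_1$ exactly when $\operatorname{Re}\lambda>1/2$. In the coordinate $\psi$
this half-plane is the strip $|\Im\psi|<\pi/4$, and the admissible rates
$\lambda\ge1$ form its real axis. An oscillation of frequency $\kappa$ in the
distribution of the volatilities therefore takes about $e^{\pi\kappa/2}$
rounds to detect. For $\kappa<m$ it moves the average miss probability by a
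relative amount of about $\min_v\exp(m\sin^2v-\kappa v)$.

\subsection{The efficiency of counting exceedances}
\label{sec:efficiency}

Beyond the transition, near misses change only a constant. We determine it for
the quantity from which \eqref{eq:diff} is built, the average miscoverage
$\bar p_T=T^{-1}\sum_{t\le T}p_t(a_t)$. Let
\[
 \mathcal R(\alpha,T)=\inf_{\hat p}\,\sup\,\E(\hat p-\bar p_T)^2,
\]
where the infimum is over all estimators and the supremum is over all laws
satisfying Conditions~\ref{cond:shape} and~\ref{cond:cap}. The observed miss
frequency has worst-case mean squared error $p(1-p)/T$ for $p\le1/2$.

\begin{theorem}[Exact efficiency]
\label{thm:efficiency}
Let $\alpha\to0$ and $\log T/\log(1/\alpha)\to\gamma\in(0,\infty)$. Then
\[
 \frac{\mathcal R(\alpha,T)}{p(1-p)/T}\longrightarrow
 \begin{cases}
 0,&\gamma\le\pi/2,\\[2pt]
 \dfrac2\pi\arccos\dfrac{\pi}{2\gamma},&\gamma>\pi/2 .
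 \end{cases}
\]
\end{theorem}

The limit depends on neither $\beta$ nor $C$. It is about $0.42$ at
$\gamma=2$, equals $2/3$ at $\gamma=\pi$, and tends to one as
$\gamma\to\infty$. In the proof, a spectral projection of the exceedance
indicator serves both as the estimator and as the least favourable direction.

\section{When the miscoverage is not bounded}
\label{sec:uncapped}

An evaluator may accept Condition~\ref{cond:cap} when planning the sample size
and still not want the error guarantee to depend on it. Restrict attention to
nested forecasts, $a_t\le b_t$. Let $T^*_B$ be defined as $T^*$, except that
the probability of declaring $B$ better must be at most $\delta$ under all
laws with $\Dbar_T\le0$ that satisfy Condition~\ref{cond:shape} alone. Power
is still required under both conditions. Define $T^*_A$ in the same way for
declaring the narrower forecaster $A$ better, with $-\Dbar_T$ in place of
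$\Dbar_T$.

\begin{theorem}[Near misses help in one direction]
\label{thm:asym}
As $\alpha\to0$ and $\eps\to0$ at any relative rate,
\[
 \log T^*_B=\{1+o(1)\}\,\Lambda,\qquad
 \log T^*_A=\{1+o(1)\}\log\frac1{\alpha\eps^2}.
\]
\end{theorem}

The obstacle in the second direction is a small set of rounds with a higher
volatility. For normal outcomes it is enough that their variance be slightly
less than twice that of the other rounds. They are then hard to detect, and
they can reverse the ranking.

\section{Expected shortfall}
\label{sec:es}

Let $\tau=\alpha/2$, and write a (VaR, ES) forecast for the lower tail as
$(-a,-\bar a)$ with $0<a\le\bar a$. Its FZ0 score \citep{fissler,patton} is
\[
 \frac{(-a-y)_+}{\tau\bar a}+\frac{a}{\bar a}+\log\bar a-1 .
\]
Condition~\ref{cond:cap} now says that each VaR forecast is exceeded with
conditional probability at most $C\tau$. Changing a tail probability by a
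constant factor changes the quantile by a relative amount of order $1/L$, so
$1/L$ is the natural unit for differences of this score.

\begin{corollary}[Expected shortfall]
\label{cor:es}
Under Conditions~\ref{cond:shape} and~\ref{cond:cap}, with no bound on
$|a_t-b_t|$, define $T^*_{\rm ES}$ as $T^*$, for FZ0 score differences and
with $\eps/L$ in place of $\eps H$. Then $\log T^*_{\rm ES}=\{1+o(1)\}\Lambda$
as $\alpha\to0$ and $\eps\to0$.
\end{corollary}

Here either forecaster may be the less conservative one. This agrees with the
impossibility result of \citet{coelho}, since the two conditions restrict the
loss tail.

\section{Discussion}
\label{sec:discussion}

The rule that exceedances are the sample size holds well beyond the setting in
which it was found. Even an evaluator who knows that outcomes are
conditionally normal is bound by it, up to a constant, when the effect is
small enough to need $\alpha^{-\gamma}$ rounds with $\gamma>\pi/2$. Below that
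exponent, and under Condition~\ref{cond:cap}, the rule fails, and very extreme
forecasts can be compared on samples with no exceedance.

There are two limitations. First, only Theorem~\ref{thm:cs} and its lemma are
finite-sample statements, and we have not optimized their constants or studied
them numerically. The transition point $\alpha^{-\pi/2}$ is about $1400$ at
$\alpha=0.01$, but the results locate it only up to a factor $\alpha^{o(1)}$.
Second, the two-sided guarantees need the shape and the centre to be exact.
The only robustness that we prove is one-sided and concerns scale mixtures.

\appendix

\section{Proofs}
\label{app:proofs}

Constants implied by $\lesssim$ and $\asymp$ depend only on $\beta$, $C$,
$\delta$ and on auxiliary parameters that are held fixed. We write
$\|\mu\|$ for the total variation norm of a signed measure and
$\dirac_\lambda$ for a point mass. We use repeatedly that
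\begin{equation}
 \frac{f_\lambda(x)}{f_1(x)}=\lambda^\nu e^{-(\lambda-1)x},\qquad
 \sinh^2(u+iw)=\cos2w\,\sinh^2u-\sin^2w+\tfrac i2\sin2w\,\sinh2u .
 \label{eq:identities}
\end{equation}

\subsection{Proof of Lemma~\ref{lem:surrogate}}

\paragraph{Step 1: truncating the frequencies.}
The function
\[
 G(\psi)=\cosh^{2\nu}\psi\;\E_1\bigl[D(X)e^{-X\sinh^2\psi}\bigr]/\E_1D
\]
is even and analytic for $|\Im\psi|<\pi/4$. It equals $g(\cosh^2\psi)$ when
$\psi$ is real or imaginary. For $|w|\le v$ we have
$|\cosh(u+iw)|^{2\nu}\le e^{\nu\sinh^2u}$. By \eqref{eq:identities} and the
assumptions on $D$ and $v$,
\[
 |G(u+iw)|\le Me^{m\sin^2v}\exp(-\tfrac12mu^2\cos2v).
\]
The integral of the right side over $u$ is $N:=\eta e^{\kappa v}/\kappa$.
Shifting the contour to height $v$ shows that
$\hat G(\xi)=\int_\R G(u)\cos(\xi u)\,du$ satisfies
$|\hat G(\xi)|\le Ne^{-v\xi}$ for $\xi\ge0$. Define the even entire function
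\[
 F(\psi)=\frac1\pi\int_0^\kappa\hat G(\xi)\cos(\xi\psi)\,d\xi .
\]
Let $|\Im\psi|\le w$. If $w\le v-1/\kappa$, Fourier inversion gives
\[
 |F(\psi)-G(\psi)|\le\frac N\pi\int_\kappa^\infty e^{(w-v)\xi}\,d\xi
 \le\eta e^{\kappa w}.
\]
If $w\ge v-1/\kappa$, then $(w-v)\xi\le(w-v)\kappa+1$ on $[0,\kappa]$, so
\[
 |F(\psi)|\le\frac N\pi\int_0^\kappa e^{(w-v)\xi}\,d\xi\le\eta e^{\kappa w}.
\]

\paragraph{Step 2: making the error one-sided.}
The map $\psi\mapsto\cosh^2\psi$ takes the strip $|\Im\psi|<\pi/2$ onto
$\mathbb C\setminus(-\infty,0]$ and identifies only $\psi$ with $-\psi$. Hence
\[
 \Phi(\cosh^2\psi)=F(\psi)-2\eta\cos(\kappa\psi)-3\eta
\]
defines an analytic function $\Phi$ on the cut plane. Rates $\lambda\ge1$
correspond to real $\psi$, where $|F-G|\le\eta$. Therefore
$g-6\eta\le\Phi\le g$ on $[1,\infty)$. Rates $\lambda=\cos^2w<1$ correspond to
$\psi=iw$. Since $g\ge0$, both cases of Step~1 give
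$F(iw)\le g(\lambda)+\eta e^{\kappa w}\le g(\lambda)+2\eta\cosh(\kappa w)$.
Therefore $\Phi\le g$ on $(0,1)$ as well. Finally,
\begin{equation}
 |\Phi(\cosh^2\psi)|\le6\eta e^{\kappa w}\qquad
 \text{if }|\Im\psi|\le w\text{ and }w\ge\pi/4 .
 \label{eq:Phibound}
\end{equation}

\paragraph{Step 3: inverting the Laplace transform.}
For $\theta\in(0,\pi/4]$, let $\mathcal C_\theta$ come from infinity along the
ray with argument $-(\pi/2+\theta)$, follow the unit circle counterclockwise,
and leave along the ray with argument $\pi/2+\theta$. For $x>0$ set
\begin{equation}
 \varphi(x)=\frac{\Gamma(\nu)\,x^{1-\nu}}{2\pi i}
 \int_{s_0+\rho\mathcal C_\theta}e^{sx}s^{-\nu}\Phi(s)\,ds .
 \label{eq:phi}
\end{equation}
Because $\Phi$ is bounded, Cauchy's theorem shows that the value does not
depend on $s_0\ge0$, $\rho>0$ or $\theta$. It is real by symmetry. Take
$s_0=0$ and $\rho=\lambda/2$, apply Fubini's theorem, and close the contour to
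the right:
\[
 \E_\lambda\varphi=\frac{\lambda^\nu}{2\pi i}
 \int_{\rho\mathcal C_\theta}\frac{s^{-\nu}\Phi(s)}{\lambda-s}\,ds
 =\Phi(\lambda).
\]
This proves items~1 and~2.

\paragraph{Step 4: the size of $\varphi$.}
Take $\rho=1/x$. Then $|s|\ge1/(\sqrt2\,x)$ on the contour, and
$\int_{\mathcal C_\theta}|e^z||dz|\lesssim1/\theta$. Hence
$|\varphi(x)|\lesssim\theta^{-1}e^{s_0x}\sup|\Phi|$, where the supremum is over
the contour and the constant depends only on $\nu$. With $s_0=0$ and
$\theta=\pi/4$, \eqref{eq:Phibound} gives
$|\varphi|\lesssim\eta e^{\pi\kappa/2}$.

Now take $s_0=1/2$ and $\theta=1/\kappa$. If $s=\cosh^2\psi$, then
$2s-1=\cosh2\psi$. If $2|\Im\psi|=\pi/2+\theta'$ with $\theta'>0$, the formula
$\cosh(u+iw)=\cosh u\cos w+i\sinh u\sin w$ shows that
$|\arg\cosh2\psi|\ge\pi/2+\theta'$. So $|\Im\psi|\le\pi/4+1/(2\kappa)$ on this
contour, and $|\varphi(x)|\lesssim\eta\kappa e^{\pi\kappa/4+x/2}$. Together,
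with $x_0=\pi\kappa/2$,
\[
 \varphi(x)^2\lesssim\eta^2\kappa^2e^{\pi\kappa/2}\min\{e^x,e^{x_0}\}.
\]
The minimum is nondecreasing in $x$. For $\lambda\ge1$ its mean is therefore
at most its mean at $\lambda=1$, which is
$x_0^\nu/\Gamma(\nu+1)+e^{x_0}Q(x_0)\lesssim\kappa^\nu$. This proves item~3.

\subsection{Proof of Theorem~\ref{thm:cs}}
\label{app:cs}

Write $\tilde\Delta_t=\E[\tilde d_t\mid\G_t]$. By \eqref{eq:reduce},
$p_t(s)/\alpha=Cg(\lambda)$. Under both conditions, Lemma~\ref{lem:surrogate}
and Minkowski's inequality give
\begin{equation}
 |\tilde D_t|\le hn/2,\qquad
 \E[\tilde D_t^2\mid\G_t]\le h^2n,\qquad
 |\tilde\Delta_t-\Delta_t|\le6h .
 \label{eq:three}
\end{equation}
The first bound always holds. Under the assumptions of item~2, item~1 of the
lemma gives $\tilde\Delta_t\le\Delta_t$ for each scale, and hence for each
mixture of scales.

Let $Z_t=\tilde D_t/(hn)$ and $z_t=\E[Z_t\mid\G_t]$. For $|z|\le1/2$,
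\[
 e^{z-z^2}\le1+z,\qquad e^{-z+z^2}\le1-z+3z^2 .
\]
By the first inequality, $\exp\sum_{i\le t}(Z_i-Z_i^2-z_i)$ is a
supermartingale. By Ville's inequality, with probability at least $1-\delta$
it stays below $1/\delta$. On that event
$t^{-1}\sum_{i\le t}\tilde\Delta_i>\Dlow_t+6h$ for all $t$, which proves
items~1 and~2.

By the second inequality and $\E[Z_t^2\mid\G_t]\le1/n$, the process
$\exp\sum_{i\le t}(z_i-Z_i+Z_i^2-3/n)$ is also a supermartingale. So with
probability at least $1-\delta$, for all $t$,
\[
 \Dlow_t\ge\frac1t\sum_{i\le t}\tilde\Delta_i-9h-\frac{2hn\log(1/\delta)}t .
\]
For $t\ge n\log(1/\delta)$ this is at least $\Dbar_t-17h$, which proves item~3.

\paragraph{The unmodified score.}
The same argument applies with $\tilde d_t=d_t$. Under
Condition~\ref{cond:cap}, \eqref{eq:three} then holds with $h=\eps H/20$ and
$n=1600C/(\alpha\eps^2)$, for $\eps\le1$. Validity needs no assumption. This
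gives the rate of \citet{coelho}: in either direction,
\begin{equation}
 \bigl\lceil1600\,C\log(1/\delta)/(\alpha\eps^2)\bigr\rceil
 \text{ rounds suffice.}
 \label{eq:plain}
\end{equation}

\subsection{A spectral projection of the exceedance indicator}

Let $K$ denote the modified Bessel function of the second kind. Its standard
integral representation gives
\begin{equation}
 k(x,\xi):=\int_\R e^{-x\sinh^2u}\cos(\xi u)\,du=e^{x/2}K_{i\xi/2}(x/2).
 \label{eq:k}
\end{equation}
For a bounded function $\omega$ on $\R$, let $\mu_\omega$ be the image of the
signed measure $\omega(u)\cosh^{-2\nu}u\,du$ under $u\mapsto\cosh^2u$. It is a
finite signed measure on $[1,\infty)$, and by \eqref{eq:identities}
\begin{equation}
 \int\frac{f_\lambda(x)}{f_1(x)}\,\mu_\omega(d\lambda)
 =\int_\R e^{-x\sinh^2u}\,\omega(u)\,du .
 \label{eq:mu}
\end{equation}

\begin{lemma}
\label{lem:projection}
Fix $\rho>1$, and let $\kappa=\rho m$ and $\Psi=(2/\pi)\arccos(1/\rho)$. There
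are functions $R=R_m$ such that, as $m\to\infty$,
\begin{enumerate}
\item $R=\int(f_\lambda/f_1)\,\mu(d\lambda)$ for a signed measure $\mu$ on
 $[1,\infty)$ with $\|\mu\|\lesssim e^{\pi\kappa/4-m/2}$;
\item $\E_1[R(X)\ind(X>m)]=\{\Psi+o(1)\}p$ and
 $\sup_{\lambda\ge1}\E_\lambda R^2=\{\Psi+o(1)\}p$;
\item $\sup_{\lambda\ge1}|\E_\lambda R-Q(\lambda m)|
 \le\exp\{-m/2-\pi\kappa/4+o(m)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the Plancherel theorem for the Kontorovich--Lebedev transform
\citep[Chapter~2]{yakubovich}. In our normalization it states that
\[
 W\mapsto\tilde W(\xi)=\int_0^\infty W(x)K_{i\xi/2}(x/2)\,\frac{dx}x
\]
extends to a unitary map from $L^2((0,\infty),dx/x)$ onto
$L^2((0,\infty),\varpi)$, where
$\varpi(d\xi)=(2\pi^2)^{-1}\xi\sinh(\pi\xi/2)\,d\xi$. The inverse is
$\int\tilde W(\xi)K_{i\xi/2}(x/2)\,\varpi(d\xi)$. Let $P$ be the orthogonal
projection onto $\xi\le\kappa$, and put
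\[
 U(x)=e^{-(x-m)/2}\ind(x>m),\qquad W=PU,\qquad R(x)=e^{(x-m)/2}W(x).
\]

\emph{Item 1.} Since $\|U\|_2^2\le1/m$, the Cauchy--Schwarz inequality gives
$\int_0^\kappa|\tilde U|\,d\varpi\lesssim e^{\pi\kappa/4}$. By \eqref{eq:k}
and \eqref{eq:mu}, we may take $\mu=\mu_\omega$ with
$\omega(u)=e^{-m/2}\int_0^\kappa\tilde U(\xi)\cos(\xi u)\,\varpi(d\xi)$. The
same bound and $|K_{i\xi/2}|\le K_0$ give
\begin{equation}
 |W(x)|\lesssim e^{\pi\kappa/4-x/2}\qquad(x\ge1).
 \label{eq:Wtail}
\end{equation}

\emph{Item 2.} By Bessel's equation, $K_{i\xi/2}(x/2)$ is an eigenfunction of
$x^2-4(x\partial_x)^2$ with eigenvalue $\xi^2$. Change variables to
$z=m\log(x/m)$, so that $dx/x=dz/m$. The operator, divided by $m^2$, becomes
\[
 \mathcal H_m=e^{2z/m}-4\partial_z^2 .
\]
A Schr\"odinger operator with a nonnegative continuous potential is
essentially self-adjoint on $C_c^\infty(\R)$ \citep[Theorem~X.28]{reed}. Hence
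the transform diagonalizes the closure of $\mathcal H_m$, and $P$ is its
spectral projection on $(-1,\rho^2)$. On the common core $C_c^\infty(\R)$, the
operators $\mathcal H_m$ converge to $\mathcal H=1-4\partial_z^2$, which has
no eigenvalues. Convergence on a common core implies strong resolvent
convergence. This in turn implies strong convergence of the spectral
projections on any interval whose endpoints are not eigenvalues of the limit
\citep[Theorems~VIII.25 and~VIII.24]{reed}.

By dominated convergence, $U\to U_0(z)=e^{-z/2}\ind(z>0)$ in $L^2(dz)$. So $W$
converges in $L^2(dz)$ to the projection $W_0$ of $U_0$ onto the Fourier
frequencies $\theta$ with $1+4\theta^2<\rho^2$, and
\[
 \int W_0^2\,dz=\int U_0W_0\,dz
 =\frac1{2\pi}\int_{1+4\theta^2<\rho^2}\frac{d\theta}{1/4+\theta^2}
 =\frac2\pi\arctan\sqrt{\rho^2-1}=\Psi .
\]
With $p_0=m^{\nu-1}e^{-m}/\Gamma(\nu)\sim p$,
\[
 \E_1R^2=p_0\int e^{\nu z/m}W^2\,dz,\qquad
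 \E_1[R\,\ind(X>m)]=p_0\int e^{\nu z/m}UW\,dz .
\]
On $\{x\le2\kappa\}$ the weight $e^{\nu z/m}$ is bounded and tends to one
pointwise. The region $x>2\kappa$ contributes $o(1)$ by \eqref{eq:Wtail},
because $\pi/2<2$. So both integrals tend to $\Psi$. For $\lambda\ge1$,
\[
 \E_\lambda R^2=\frac{e^{-m}}{\Gamma(\nu)}
 \int(\lambda x)^\nu e^{-(\lambda-1)x}\,W^2\,\frac{dx}x .
\]
The weight here is at most $x^\nu$ if $x\ge\nu$, and at most $\nu^\nu$
otherwise. Hence $\E_\lambda R^2\le\E_1R^2+O(e^{-m}/m)$, and $e^{-m}/m=o(p)$.

\emph{Item 3.} Let $q_\lambda(x)=(\lambda x)^\nu e^{-(\lambda-1/2)x}/\Gamma(\nu)$.
Then
\[
 |Q(\lambda m)-\E_\lambda R|=e^{-m/2}\Bigl|\int(U-W)\,q_\lambda\,\frac{dx}x\Bigr|
 \le e^{-m/2}\|U\|_2\,\|q_\lambda-Pq_\lambda\|_2 .
\]
By \eqref{eq:k}, $\tilde q_\lambda(\xi)=\int_\R V(u)\cos(\xi u)\,du$, where
$V(\psi)=\lambda^\nu(\lambda-1+\cosh^2\psi)^{-\nu}$. Fix $w\in(\pi/4,\pi/2)$,
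and let $\psi$ have real part $u$ and $|\Im\psi|\le w$. Then
$|\arg\cosh^2\psi|\le2w<\pi$ and $|\cosh\psi|\ge\cos w\cosh u$. It follows
that $|\lambda-1+\cosh^2\psi|\gtrsim\lambda+e^{2|u|}$, and so
\[
 |V'(\psi)|\lesssim\frac{s}{(1+s)^{\nu+1}},\qquad s=e^{2|u|}/\lambda .
\]
The integral of the right side over $u$ is bounded uniformly in $\lambda\ge1$.
Integrating by parts and shifting the contour to height $w$ gives
$|\tilde q_\lambda(\xi)|\lesssim e^{-w\xi}/\xi$. Therefore
\[
 \|q_\lambda-Pq_\lambda\|_2^2=\int_\kappa^\infty\tilde q_\lambda^2\,d\varpi
 \lesssim e^{(\pi/2-2w)\kappa}.
\]
Since $w$ can be arbitrarily close to $\pi/2$, item~3 follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Put $\kappa_*=2\Lambda/\pi$, and let $v_*$ be the minimizer in
\eqref{eq:Lambda}. For $L,\ell\ge1$,
\begin{equation}
 1.8\sqrt{L\ell}\le\kappa_*\le3\ell\sqrt L .
 \label{eq:kappa}
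\end{equation}
The first inequality follows from $\sin v\ge0.9v$ on $[0,\pi/4]$. The second
follows by taking $v=\min\{\sqrt{\ell/L},\pi/4\}$. Fix $\zeta\in(0,1/10)$.

\paragraph{Step 1: the upper bound.}
In Theorem~\ref{thm:cs} take
\[
 v=\min\{v_*,\pi/4-\zeta\},\qquad
 \kappa=(1+\zeta)\frac{\ell+L\sin^2v}{v}\le\frac{1+\zeta}{1-4\zeta/\pi}\,\kappa_* .
\]
Eventually $m\cos2v\ge2\nu$, $\kappa v\ge1$ and $m\le(1+\zeta)L$. By
\eqref{eq:kappa}, $\eta\lesssim\ell\,\eps^{1+\zeta}=o(\eps)$. So the test that
declares $B$ better if $\Dlow_T>0$, with $T=\lceil n\log(1/\delta)\rceil$, has
both errors at most $\delta$. Since $\log n\sim\pi\kappa/2$ and $\zeta$ is
arbitrary, $\log T^*\le\{1+o(1)\}\Lambda$. The bound
$T^*\lesssim1/(\alpha\eps^2)$ is \eqref{eq:plain}.

\paragraph{Step 2: the forecasts for the lower bound.}
Fix $r\in(1/C,1)$, define $m'$ by $Q(m')=rp$, and take $a_t=m^\nu$,
$b_t=(m')^\nu$ and $H=b_t-a_t$. Let the volatilities be nonrandom, and put
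$\lambda_t=\sigma_t^{-\beta}$. The variables $X_t=|y_t|^\beta$ are sufficient
and independent, with densities $f_{\lambda_t}$. Condition~\ref{cond:cap}
means that $\lambda_t\ge1$. By \eqref{eq:diff},
\[
 \Delta_t=2H\{J(\lambda_t)-1\},\qquad
 J(\lambda)=\frac1{\alpha H}\int_{a_t}^{b_t}Q(\lambda s^\beta)\,ds
 =\frac{\E_\lambda D}{\alpha},
\]
for a function $D$ with $\ind(x>m')\le D(x)\le\ind(x>m)$. The function $J$ is
continuous and decreasing, and $1<rC\le J(1)\le C$. The hazard rate $f_1/Q$
tends to one, so eventually
\begin{equation}
 J(\lambda+u)\le e^{-mu/2}J(\lambda)\qquad(\lambda\ge1,\ u\ge0).
 \label{eq:J}
\end{equation}
Hence the three rates at which $J$ equals $1-\eps/2$, $1$ and $1+\eps/2$ are
at least one and lie within $3\eps/m$ of each other. Their gamma laws have
Kullback--Leibler divergences $O(\eps^2/m^2)$. So constant volatilities
already rule out every $T\le L/\eps^2$, for either direction of the
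comparison. From now on $T>L/\eps^2$.

\paragraph{Step 3: reduction to a signed measure.}
Let $\mu$ be a finite signed measure on $[1,\infty)$. Put
$R=\int(f_\lambda/f_1)\,d\mu$, $\chi^2=\E_1R^2$ and
$S=\int J\,d\mu=\E_1[DR]/\alpha$, and suppose that $S>0$. We claim that
\begin{equation}
 \text{if}\quad\frac{\eps\|\mu\|}{S}\to0\quad\text{and}\quad\frac\chi S\to0,
 \qquad\text{then}\quad T^*\gtrsim\frac{S^2}{\eps^2\chi^2}.
 \label{eq:lecam}
\end{equation}
The argument is the method of two priors \citep[Section~2.7]{tsybakov}. The
total mass of $\mu$ is $\E_1R$, and $|\E_1R|\le\chi$. So
$\mu'=\mu-(\E_1R)\dirac_1$ has mass zero, $\|\mu'\|\le2\|\mu\|$, and
eventually $S':=\int J\,d\mu'\ge S/2$. Let $\mu''=(\eps/S')\mu'$, so that
$\|\mu''\|\to0$. Since $J\le C$ on $[1,\infty)$ and $J(2)\to0$, there is a
probability measure
\[
 \Pi=|\mu''|+w_1\dirac_1+w_2\dirac_2,\qquad\int J\,d\Pi=1,\qquad
 w_1=\frac1{J(1)}+o(1)\ge\frac1{2C}.
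\]
Then $\Pi_\pm=\Pi\pm\mu''$ are probability measures with
$\int J\,d\Pi_\pm=1\pm\eps$.

Draw $\lambda_1,\ldots,\lambda_T$ independently from $\Pi_+$ or from $\Pi_-$.
Then $\Dbar_T/(2H)$ has mean $\pm\eps$ and variance at most
$C^2/T\le C^2\eps^2/L$. With probability tending to one, the drawn sequence
has $\Dbar_T\ge\eps H$ under $\Pi_+$ and $\Dbar_T\le0$ under $\Pi_-$.
Marginally the $X_t$ are i.i.d., with densities $f_\pm$ that satisfy
\[
 \int\bigl(\sqrt{f_+}-\sqrt{f_-}\bigr)^2\le\int\frac{(f_+-f_-)^2}{2w_1f_1}
 \le\frac{16\,C\eps^2\chi^2}{S^2}.
\]
The total variation distance between the two laws of the sample is thus at
most $4\sqrt{CT}\,\eps\chi/S$. A test with both errors at most $\delta$
requires it to be at least $1-2\delta-o(1)$. This proves \eqref{eq:lecam}.

By passing to subsequences, it remains to treat two cases.

\paragraph{Step 4: the case $\limsup\ell/L\le c_*$.}
Here $\kappa_*\le(4/\pi)(\ell+L/2)\le\{1+o(1)\}L$. By \eqref{eq:kappa},
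$\kappa_*/\sqrt m\to\infty$, and eventually $\kappa_*\ge3\ell$ because
$c_*<1/3$. Let $\kappa=(1-\zeta)\kappa_*$, and take $\mu=\mu_\omega$ with
\[
 \omega(u)=\frac1{2\pi}\int\Bigl(1-\frac{|\xi-\kappa|}{\sqrt m}\Bigr)_+
 \cos(\xi u)\,d\xi .
\]
This is $\cos(\kappa u)$ times a Fej\'er probability density, so
$\|\mu\|\le1$. By \eqref{eq:mu},
\[
 R(x)=\frac1{2\pi}\int\Bigl(1-\frac{|\xi-\kappa|}{\sqrt m}\Bigr)_+k(x,\xi)\,d\xi .
\]
Shifting the contour in \eqref{eq:k} gives, for $0\le v<\pi/4$,
\begin{equation}
 k(x,\xi)=e^{x\sin^2v-\xi v}\int_\R e^{-x\cos2v\,\sinh^2u}
 \cos\bigl(\xi u-\tfrac x2\sin2v\,\sinh2u\bigr)\,du .
 \label{eq:shift}
\end{equation}

To bound $\chi$, take $v=\pi/4-1/\kappa$, so that $\cos2v\ge1/\kappa$. By
\eqref{eq:shift} and \eqref{eq:k},
$|k(x,\xi)|\le e^{x/2-\xi v}K_0(\tfrac x2\cos2v)$. Since
$\int_0^\infty x^{\nu-1}K_0(x)^2\,dx<\infty$,
\[
 \chi^2\lesssim m\kappa^\nu e^{-\pi(\kappa-\sqrt m)/2}
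 =\exp[-\{1+o(1)\}\pi\kappa/2].
\]
In particular, eventually $\chi\le\eps^2$.

To bound $S$, let $x\ge m$ and $|\xi-\kappa|\le\sqrt m$. Eventually
\[
 0<\xi\le(1-2\zeta/3)\kappa_*\le(1-\zeta/2)x .
\]
Choose $v$ in \eqref{eq:shift} so that $x\sin2v=\xi$; then $\cos2v$ is bounded
away from zero. Substitute $u=z/\sqrt x$. The integrand is dominated by
$e^{-z^2\cos2v}$, and on bounded sets of $z$ its phase is $O(x^{-1/2})$. So
the integral is $\{1+o(1)\}\{\pi/(x\cos2v)\}^{1/2}\ge x^{-1/2}$, uniformly in
these $x$ and $\xi$. By the definition of $\kappa_*$,
\[
 \xi v\le(1-2\zeta/3)(\ell+L\sin^2v)\le(1-\zeta/2)\ell+x\sin^2v .
\]
Therefore $k(x,\xi)\ge x^{-1/2}\eps^{1-\zeta/2}$. So $R$ is positive on
$[m,\infty)$, and $R\gtrsim\eps^{1-\zeta/2}$ on $[m,2m]$. Since
$Q(m')-Q(2m)\ge\alpha$ eventually, $S\gtrsim\eps^{1-\zeta/2}$.

Now \eqref{eq:lecam} applies and gives $T^*\gtrsim\chi^{-2}$. Hence
$\log T^*\ge\{1-\zeta-o(1)\}\Lambda$, with $\zeta$ arbitrary.

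\paragraph{Step 5: the case $\ell/L\ge c>c_*$.}
Choose $\rho>1$ with $\pi\rho/4-1/2<c$, and take $\mu$ and $R$ from
Lemma~\ref{lem:projection}. In Step~2 choose $r$ with $1-r\le\Psi/4$. By the
Cauchy--Schwarz inequality,
\[
 \E_1[DR]\ge\E_1[R\,\ind(X>m)]-\{(1-r)p\,\E_1R^2\}^{1/2}\ge\{\Psi/2-o(1)\}p .
\]
So $S\gtrsim1$, $\chi^2\lesssim\alpha$ and
$\eps\|\mu\|\lesssim\alpha^ce^{(\pi\rho/4-1/2)m}\to0$. By \eqref{eq:lecam},
$T^*\gtrsim1/(\alpha\eps^2)=e^\Lambda$. This completes the proof.

\subsection{Proof of Theorem~\ref{thm:efficiency}}

\paragraph{Upper bound.}
Fix $\rho>\max\{1,2\gamma/\pi\}$, take $R$ from Lemma~\ref{lem:projection},
and let $\hat p=T^{-1}\sum_{t\le T}R(m|y_t/a_t|^\beta)$. By \eqref{eq:reduce},
$\hat p-\bar p_T$ is an average of martingale differences plus a bias term.
The first has second moment at most $\{\Psi+o(1)\}p/T$. The square of the
second is at most $\exp\{-m-\pi\rho m/2+o(m)\}=o(p/T)$. Let $\rho$ decrease to
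$\max\{1,2\gamma/\pi\}$.

\paragraph{Lower bound.}
Let $\gamma>\pi/2$ and fix $\rho\in(1,2\gamma/\pi)$ and $z>0$. Take $\mu$ and
$R$ from Lemma~\ref{lem:projection}. Put $\mu'=\mu-(\E_1R)\dirac_1$ and
$\theta_0=z/\sqrt{pT}$. Then
\[
 \theta_0\|\mu'\|\le\exp[\{\pi\rho/4-\gamma/2+o(1)\}L]\to0 .
\]
For $|\theta|\le\theta_0$ consider the probability measure
\[
 \Pi_\theta=(1-\theta_0\|\mu'\|)\dirac_1+\theta_0|\mu'|+\theta\mu' .
\]
Use the forecast $a_t=m^\nu$, and draw the rates $\lambda_t$ independently
from $\Pi_\theta$. The marginal density of $X_t=|y_t|^\beta$ is at least
$\{1-o(1)\}f_1$, and its derivative in $\theta$ is $(R-\E_1R)f_1$. Its Fisher
information is therefore at most $\{\Psi+o(1)\}p$. The function
$\bar p(\theta)=\int Q(\lambda m)\,\Pi_\theta(d\lambda)$ is affine, with slope
\[
 \E_1[R\,\ind(X>m)]-p\,\E_1R=\{\Psi+o(1)\}p .
\]

Give $\theta$ the density $\theta_0^{-1}\cos^2\{\pi\theta/(2\theta_0)\}$,
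whose Fisher information is $\pi^2/\theta_0^2$. The van Trees inequality
\citep{gill} bounds the Bayes risk below by the squared slope divided by the
sum of the expected sample information and the prior information. So every
estimator satisfies
\[
 \E\{\hat p-\bar p(\theta)\}^2\ge
 \frac{\Psi^2+o(1)}{\Psi+\pi^2/z^2}\cdot\frac pT .
\]
Also $\E\{\bar p_T-\bar p(\theta)\}^2\le p^2/T=o(p/T)$, because
$0\le Q(\lambda_tm)\le p$. The same lower bound therefore holds for
$\E(\hat p-\bar p_T)^2$. This is an average of risks over nonrandom sequences
of volatilities, so the bound holds for $\mathcal R(\alpha,T)$. Let
$z\to\infty$ and let $\rho$ increase to $2\gamma/\pi$.

\subsection{Proof of Theorem~\ref{thm:asym}}

The test in Step~1 of Appendix~\ref{app:main} controls its error without
Condition~\ref{cond:cap}, by item~2 of Theorem~\ref{thm:cs}. The lower bound
there uses nested forecasts. This proves the statement for $T^*_B$. The upper
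bound for $T^*_A$ is \eqref{eq:plain}.

For the lower bound on $T^*_A$, use the forecasts of Step~2, which already
rules out $T\le L/\eps^2$. Fix $\zeta\in(0,1/10)$ and suppose that
$L/\eps^2<T\le\eps^{-2}\alpha^{-1+5\zeta}$. Under the alternative, every rate
equals the solution $\lambda'$ of $J(\lambda')=1-\eps/2$, so that
$\Dbar_T=-\eps H$. Here $\lambda'\ge1$, and $\lambda'\to1$ by \eqref{eq:J}.
Under the null, the rate is $\lambda''=(1/2+\zeta)\lambda'$ on a uniformly
random set of
\[
 j=\lceil T\eps\alpha^{1/2-2\zeta}\rceil
\]
rounds, and $\lambda'$ on the others. Since
$J(\lambda'')\ge Q(\lambda''m')/\alpha=\alpha^{-1/2+\zeta+o(1)}$, eventually
$j\{J(\lambda'')-J(\lambda')\}\ge T\eps/2$. So $\Dbar_T\ge0$ for every such
set.

Because $2\lambda''>\lambda'$, the quantity
$c_\zeta=\int f_{\lambda''}^2/f_{\lambda'}-1$ is finite, and it depends only on
$\zeta$ and $\nu$. The likelihood ratio of the null mixture to the alternative
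has second moment $\E(1+c_\zeta)^{O}$, where $O$ is the size of the overlap of
two independent random sets. Sampling with replacement can only increase the
mean of a convex function of the sum \citep[Theorem~4]{hoeffding}, so
\[
 \E(1+c_\zeta)^O\le(1+c_\zeta j/T)^j\le\exp(c_\zeta j^2/T).
\]
Since $j^2/T\le2\alpha^\zeta+2/T\to0$, the total variation distance between
the two laws tends to zero, and no test exists. As $\zeta$ is arbitrary, the
result follows.

\subsection{Proof of Corollary~\ref{cor:es}}

Let $D(x)=\{(x/m)^\nu-1\}_+$. By dominated convergence, $\E_1D\sim\nu p/m$ and
$\E_1[De^{(X-m)/2}]/\E_1D\to4$. So Lemma~\ref{lem:surrogate} applies with
bounded $M$. By symmetry, the only random term of the FZ0 score has
conditional mean
\[
 \E\Bigl[\frac{(-a-y_t)_+}{\tau\bar a}\Bigm|\G_t\Bigr]
 =\frac{a\,\E_1D}{\bar a\,\alpha}\,g(\lambda),\qquad
 \lambda=\frac{(a/\sigma_t)^\beta}{m}.
\]
For each forecaster, replace this term by
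$\{a\E_1D/(\bar a\alpha)\}\,\varphi(m|y_t/a|^\beta)$, and let $\tilde D_t$ be
the difference of the two replacements. Since $a\le\bar a$, \eqref{eq:three}
holds with $h=2\eta\,\E_1D/\alpha\lesssim\eta/L$. The argument of
Appendix~\ref{app:cs}, with the parameters of Step~1 of
Appendix~\ref{app:main}, gives the upper bound.

For the lower bound, use the VaR forecasts $-a_t$ and $-b_t$ of Step~2, with
the common ES forecast $-b_t$. The conditional FZ0 difference is then the
interval-score difference $\Delta_t$ divided by $2b_t$. Since
$m'-m\to\log(1/r)$, we have $H/b_t=1-(m/m')^\nu\asymp1/L$. An FZ0 difference
of $\eps/L$ therefore corresponds to an effect size $\eps'\asymp\eps$ in
Theorem~\ref{thm:main}, and
$\Lambda(\alpha,\eps')\sim\Lambda(\alpha,\eps)$.

\end{document}
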